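\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\ost}{\mathsf{offset}}
\newcommand{\bM}{\boldsymbol{M}}

\begin{document}

\title{A Short Proof of the M-EDF Sufficient Condition for Zero Packet Loss in Input-Queueing TSN Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control traffic in Time-Sensitive Networking (TSN) has to cross a switch on time and without loss. Li, Deng and Han gave a sufficient condition under which their matching-based earliest-deadline-first (M-EDF) policy achieves this in an input-queued switch, for periodic flows of one-slot cells whose hard delays equal their periods. The flows must split into perfect matchings with integer scheduling periods $T_k$ satisfying $\sum_k 1/T_k\le 1$, and each flow of the $k$-th matching must either have period $T_k$ and offset zero, or have period at least $2T_k-1$. Their proof combines the Liu--Layland theorem with a case analysis of ceiling inequalities. This paper proves the same result from the definitions, for every tie-breaking rule, with a single induction: the unserved requests due by a given time never outnumber the slots left before that time. The proof also merges the two alternatives of the condition into one weaker inequality.
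\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a factory, a car or an aircraft, a late control packet can be as harmful as a lost one. The Time-Sensitive Networking (TSN) standards were developed to carry such packets over Ethernet \cite{lobello}. A switch that promises to deliver all of them on time needs an admission condition, and the proof behind that condition should be easy to audit.

For input-queued switches, Deng \emph{et al.} \cite{deng} studied hard delays under frame-synchronized traffic. Li, Deng and Han \cite{li} allowed each flow its own period and offset, with one-slot cells and hard delay equal to the period. They split the flows into perfect matchings and gave two policies, each with a sufficient condition for zero packet loss. The first, M-TDMA, visits the matchings cyclically. The second, M-EDF, visits them in the order in which earliest-deadline-first (EDF) scheduling serves a set of virtual periodic tasks. The guarantee for M-EDF \cite[Theorem~3]{li} is their main result.

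Its proof \cite[Appendix~F]{li} uses two cases, two subcases and several chains of ceiling inequalities to reduce the claim to a quoted theorem: EDF meets all deadlines of the virtual tasks when their total load is at most one. We know of three standard routes to that theorem. First, Liu and Layland \cite[Theorems~6 and~7]{liu}, who allow general execution times, shift arrivals to rule out idling before a missed deadline and then refute the miss in two cases. Second, one can build a processor-sharing schedule and turn it into the EDF schedule by exchanges \cite{dertouzos}. Finally, the busy-interval argument \cite{baruah,buttazzo} works backwards from a missed deadline to an overloaded interval; see \cite[Lemma~1]{kao} for a version with unit jobs. The last route is the shortest of the three and the closest to ours.

This paper proves the full M-EDF theorem in three short paragraphs that quote no scheduling result. The idea is to count all unserved requests due by a time $d$, \emph{including those that have not arrived yet}. If this count equals the number of slots left before $d$, the requests are too many to lie entirely in the future, so EDF serves one of them at once. The count therefore never exceeds the number of slots left. Only the current slot is examined, and no busy interval or second schedule is constructed.

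The ingredients have earlier sources. Our bound on the requests inside an interval is the classical processor-demand bound \cite{liu,baruah}. The gap between remaining time and remaining work is the familiar notion of slack \cite{chetto}, and preserving a schedulability condition from slot to slot is the viewpoint of state-based scheduling \cite{xu}. Placing a virtual request inside the lifetime of a cell is the idea of \cite{li}. Our contribution is the short, self-contained proof.

Throughout, $[N]=\{1,\dots,N\}$, all times are nonnegative integers, and $[t,d)$ is the set of slots $t,\dots,d-1$.

\section{The Input-Queueing Switching Model}\label{sec:model}

We recall the parts of the architecture of \cite{li} that the theorems involve. The switch has $N\ge2$ inputs and $N$ outputs. Slot $t$ begins at time $t$. Packets are cells of equal size, and sending a cell takes one slot.

\textbf{TS Flows.} The time-sensitive (TS) flow $f_{i,j}$ from input $i$ to output $j$ has an integer offset $\ost_{i,j}\ge0$ and an integer period $T_{i,j}\ge1$. Its cells arrive at times $\ost_{i,j}+sT_{i,j}$ for $s=0,1,\dots$. A cell arriving at time $a$ has \emph{lifetime} $[a,a+T_{i,j})$, and it is lost unless it is sent in one of these slots. An absent flow has $\ost_{i,j}=T_{i,j}=\infty$ and no cells.

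\textbf{Crossbar.} The flows scheduled in one slot form a \emph{matching}, that is, a binary $N\times N$ matrix $\bM$ with at most one 1 in each row and column. It is \emph{perfect} if it has $N$ ones. We write $f_{i,j}\in\bM$ if its $(i,j)$ entry is 1.

\textbf{Scheduler.} In each slot the scheduler picks a matching, and every flow in it sends its waiting cell, if it has one. Best-effort traffic uses only the ports left over, so we may ignore it. The lifetimes of a flow's cells are disjoint. Hence a cell is delivered exactly when a matching containing its flow is scheduled during its lifetime. \emph{Zero packet loss} means that this happens for every TS cell.

\section{The Two Sufficient Conditions and Their Proofs}

The theorems below are those of \cite{li}, with the same numbering. We include the first two, with essentially their original arguments, for completeness. The proof of Theorem~\ref{thm:edf} uses neither.

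\subsection{Flow Decomposition Set}

A \emph{flow decomposition set} is a set $\mathcal D=\{\bM_1,\dots,\bM_N\}$ of perfect matchings whose sum is the all-one matrix. Thus every flow lies in exactly one of them. They are numbered so that $f_{1,k}\in\bM_k$.

\begin{theorem}\label{thm:latin}
The map $\mathcal D\mapsto\sum_k k\bM_k$ is a bijection from the flow decomposition sets of an $N\times N$ switch to the Latin squares of order $N$ with first row $(1,\dots,N)$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:latin}.
\end{IEEEproof}

\subsection{Sufficient Condition 1 and the M-TDMA Policy}

Given $\mathcal D$, the M-TDMA policy schedules $\bM_k$ in the slots $t\equiv k-1\pmod N$.

\begin{theorem}[Sufficient Condition 1 (SC1)]\label{thm:tdma}
If $T_{i,j}\ge N$ for all $i,j\in[N]$, then M-TDMA achieves zero packet loss for all offsets and every flow decomposition set.
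\end{theorem}
\begin{IEEEproof}
A lifetime has at least $N$ consecutive slots, so it meets every residue class modulo $N$.
\end{IEEEproof}

\subsection{Sufficient Condition 2 and the M-EDF Policy}

To accommodate periods below $N$, each matching is given its own scheduling period.

\begin{definition}
A \emph{$T$-vector} is a vector $(T_1,\dots,T_N)$ of positive integers\footnote{An example in \cite{li} also uses $T_k=\infty$ for a matching whose flows are all absent. The proof below covers this case: such a task has no requests, and $1/T_k=0$.} with
\begin{equation}\label{eq:load}
\sum_{k=1}^N\frac1{T_k}\le1 .
\end{equation}
\end{definition}

A $T$-vector defines $N$ virtual tasks. For each integer $q\ge0$, task $k$ has one \emph{request} with \emph{window} $[qT_k,(q+1)T_k)$. This request arrives at time $qT_k$, and its \emph{deadline} is $(q+1)T_k$. A request is \emph{waiting} in slot $t$ if its window contains $t$ and it has not been served earlier. In each slot EDF serves a waiting request of earliest deadline, with ties broken in any way, and it idles if none is waiting. The M-EDF policy schedules $\bM_k$ whenever EDF serves task $k$. Its choice in an idle slot is arbitrary.

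\begin{theorem}[Sufficient Condition 2 (SC2)]\label{thm:edf}
Let $\{\bM_1,\dots,\bM_N\}$ be a flow decomposition set and $(T_1,\dots,T_N)$ a $T$-vector. Suppose that, for each $k$, every flow $f_{i,j}\in\bM_k$ satisfies either
\begin{equation}\label{eq:aligned}
T_{i,j}=T_k\quad\text{and}\quad\ost_{i,j}=0
\end{equation}
or, with any offset,
\begin{equation}\label{eq:long}
T_{i,j}\ge2T_k-1 .
\end{equation}
Then M-EDF achieves zero packet loss.
\end{theorem}

\begin{IEEEproof}
An interval of $\ell$ slots contains at most $\ell/T_k$ windows of task $k$, since these are disjoint. Summing over $k$ and using \eqref{eq:load}, we find that
\begin{equation}\label{eq:fit}
\begin{gathered}
\text{an interval of $\ell$ slots contains}\\
\text{the windows of at most $\ell$ requests.}
\end{gathered}
\end{equation}

Let $u_t(d)$ count the requests, arrived or not, that have deadline at most $d$ and are not served before slot $t$. We show by induction on $t$ that
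\begin{equation}\label{eq:inv}
u_t(d)\le d-t\qquad\text{for all }d\ge t .
\end{equation}
For $t=0$, apply \eqref{eq:fit} to $[0,d)$. Now assume \eqref{eq:inv} for $t$, and let $d\ge t+1$. As $u_{t+1}(d)\le u_t(d)$, we are done unless $u_t(d)=d-t$. By \eqref{eq:fit}, these $d-t$ requests cannot all have their windows in $[t+1,d)$, so one of them has arrived by time $t$. It has not expired, because $u_t(t)=0$, and so it is waiting. EDF therefore serves a request with deadline at most $d$ in slot $t$. Thus $u_{t+1}(d)=d-t-1$, which completes the induction.

In particular $u_d(d)=0$ for all $d$, so $\bM_k$ is scheduled in every window of task $k$. Take a cell of $f_{i,j}\in\bM_k$, and let $w\ge0$ be the time from its arrival to the next start of such a window. Then $w\le T_k-1$, and $w=0$ under \eqref{eq:aligned}. Either condition thus gives $w+T_k\le T_{i,j}$. So the window lies in the cell's lifetime, and the cell is delivered.
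\end{IEEEproof}

We remark that every proof of Theorem~\ref{thm:edf} must establish or quote the guarantee for EDF. When all flows satisfy \eqref{eq:aligned}, lifetimes coincide with windows, and the theorem is the sufficiency part of \cite[Theorem~7]{liu} for one-slot requests.

For comparison, the busy-interval proof of that guarantee supposes that a deadline $d$ is missed and selects the longest interval $[t,d)$ in which every slot serves a request due by $d$. It then uses maximality to show that all these requests, and the missed one, arrived at time $t$ or later. This contradicts \eqref{eq:fit}. Our induction rests on the same count and can be viewed as that argument run forwards, so the saving here is smaller than the saving over \cite{li} combined with \cite{liu}. It removes the choice of an extremal interval and the tracing of the arrivals served in it.

The induction also uses little about EDF. The rule is invoked only in slots where $u_t(d)=d-t$ for some $d>t$. Theorem~\ref{thm:edf} therefore remains true if the virtual processor idles in any of the other slots and leaves the crossbar to best-effort traffic, in the spirit of \cite{chetto}.

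Finally, the traffic enters the proof only through the inequality $w+T_k\le T_{i,j}$. A closer look at $w$ merges the two alternatives of SC2.

\begin{corollary}\label{cor:gcd}
Given a flow decomposition set and a $T$-vector, M-EDF achieves zero packet loss if, for each $k$, every flow $f_{i,j}\in\bM_k$ that is present satisfies
\begin{equation}\label{eq:gcd}
T_{i,j}\ge2T_k-\gcd(T_k,T_{i,j},\ost_{i,j}).
\end{equation}
For such a flow, each of \eqref{eq:aligned} and \eqref{eq:long} implies \eqref{eq:gcd}.
\end{corollary}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:gcd}.
\end{IEEEproof}

\section{Examples}

The first example shows that the bound in \eqref{eq:long} cannot be lowered in general when ties are broken arbitrarily. The second shows that Corollary~\ref{cor:gcd} admits traffic that both SC1 and SC2 reject.

\begin{example}
Take the $T$-vector $(N,\dots,N)$. The $N$ requests with window $[qN,(q+1)N)$ are tied, so EDF may serve them in any order, and it never idles. Let it serve task 1 in slots $0$ and $2N-1$. Give a flow of $\bM_1$ offset 1 and period $2N-2=2T_1-2$. Its first cell has lifetime $[1,2N-1)$ and is lost.
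\end{example}

\begin{example}
Let $N=3$, with offsets and periods
\[
(\ost_{i,j})=\begin{pmatrix}0&2&2\\2&0&2\\2&2&0\end{pmatrix},\quad
(T_{i,j})=\begin{pmatrix}2&6&6\\6&2&6\\6&6&2\end{pmatrix}.
\]
SC1 fails because $T_{1,1}<3$. For any flow decomposition set, SC2 applied to the first row forces $T_1\le2$ and $T_2,T_3\le3$. Then $\sum_k1/T_k\ge7/6$, so SC2 fails too.

Now let $\bM_1$ be the identity matrix, let $\bM_2$ and $\bM_3$ be its cyclic shifts, and take the $T$-vector $(2,4,4)$. The greatest common divisor in \eqref{eq:gcd} is 2 for every flow, and \eqref{eq:gcd} holds with equality. Hence M-EDF loses no cell.
\end{example}

\section{Conclusion}

We have proved from the definitions the theorem of Li, Deng and Han that M-EDF achieves zero packet loss under SC2. One induction shows that each matching is scheduled in each of its windows, and SC2 places such a window in every lifetime. The same proof works under the weaker condition \eqref{eq:gcd}. We have not addressed the question, raised in \cite{li}, of characterizing all periodic traffic that some policy can carry without loss.

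\appendices

\section{Proof of Theorem~\ref{thm:latin}}\label{app:latin}

Every $N\times N$ array with entries in $[N]$ can be written in exactly one way as $\sum_k k\bM_k$, where the $\bM_k$ are binary and sum to the all-one matrix: $\bM_k$ marks the positions of the symbol $k$. This symbol occurs once in each row and column exactly when $\bM_k$ is a perfect matching. The first row is $(1,\dots,N)$ exactly when $f_{1,k}\in\bM_k$ for all $k$.

\section{Proof of Corollary~\ref{cor:gcd}}\label{app:gcd}

Let $g=\gcd(T_k,T_{i,j},\ost_{i,j})$. The arrival times of $f_{i,j}$ and the starts of the windows of task $k$ are all multiples of $g$. So the wait $w$ in the proof of Theorem~\ref{thm:edf} is a multiple of $g$ smaller than $T_k$, and hence $w\le T_k-g$. Now \eqref{eq:gcd} gives $w+T_k\le T_{i,j}$, and the rest of that proof is unchanged. Condition \eqref{eq:aligned} implies \eqref{eq:gcd} because it gives $g=T_k$, and condition \eqref{eq:long} implies \eqref{eq:gcd} because $g\ge1$.

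\end{document}
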